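\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\wt}{\mathrm{wt}}

\begin{document}

\title{Improving the Graham--Sloane Bound on $A(n,4,w)$ by a Constant Factor for Weights Linear in $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum size $A(n,4,w)$ of a binary code with length $n$, constant weight $w$, and distance at least $4$ is at least $\binom nw/n$, by a bound of Graham and Sloane from 1980. For $w$ close to $n/2$, Johnson's upper bound is about twice as large. We prove that the lower bound is not asymptotically tight. For each fixed $0<p\le 1/2$, it can be multiplied by a constant greater than $1$ whenever $pn\le w\le(1-p)n$ and $n$ is large enough. The constant $1.02$ works for $p=0.48$. For large $n$, the same factor $1.02$ is gained over the Varshamov--Tenengolts bound for codes correcting one asymmetric error, and in the lower bound on the logarithm of the number of matroids on $n$ elements.
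\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{rite} $\F=\{0,1\}$. For words $x,y\in\F^n$, let $\wt(x)$ be the number of ones in $x$ and let $d(x,y)$ be the Hamming distance. A set of words of weight $w$ in $\F^n$ with pairwise distances at least $d$ is an $(n,d,w)$ {\em constant-weight code}, and $A(n,d,w)$ is the maximum size of such a set. Upper bounds on $A(n,d,w)$ were obtained by linear and semidefinite programming in \cite{avz,kkt,s}. The improvements of Kang, Kim, and Toan \cite{kkt} all have $n/3\le w\le n/2$. For such weights, it is not known how far the upper bounds are from the truth as $n$ grows, even for the smallest nontrivial distance $d=4$. There the classical estimates are
\begin{equation}\label{gap}
\frac1n\binom nw\le A(n,4,w)\le\frac1{n-w+1}\binom nw .
\end{equation}
The two sides agree asymptotically when $w=o(n)$, but their ratio tends to $2$ when $w=\lfloor n/2\rfloor$. This paper concerns the lower bound.

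The history is as follows. The upper bound in (\ref{gap}) was given by Johnson in 1962 \cite{j}. In 1965, Varshamov and Tenengolts used the checksum $\sum_i ix_i$ to correct one asymmetric error \cite{vt}. In 1974, Knuth used constant-weight subcodes of cosets of Hamming codes to construct many matroids \cite{kn}. The lower bound in (\ref{gap}) was proved by Graham and Sloane in 1980 \cite{gs} and refined by Kl{\o}ve in 1981 \cite{kl}. From 1989 on, partitioning constructions gave better codes for many parameters \cite{pe,bsss,eb,be}, and computer searches continue to improve the tables \cite{r}. To our knowledge, no earlier construction gains a factor bounded away from $1$ when $n\to\infty$ with $w/n$ fixed. Since the work of Bansal, Pendavingh, and van der Pol in 2015 \cite{bpp}, the same factor $2$ has separated the lower and upper bounds on the logarithm of the number of matroids.

We show that the lower bound in (\ref{gap}) is not asymptotically tight for any fixed ratio $w/n$ strictly between $0$ and $1$. In particular, for all sufficiently large $n$,
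\begin{equation}\label{headline}
A(n,4,w)\ge\frac{1.02}{n}\binom nw\quad\mbox{if } 0.48n\le w\le0.52n .
\end{equation}
We do not determine the true constant, which for $w=\lfloor n/2\rfloor$ remains between $1.02$ and $2$.

Section \ref{s2} recalls the facts we need on partitions into codes. In Section \ref{s3}, we show that for $m=12,24,48,\ldots$ and every weight other than $1$ and $m-1$, the words of length $m$ and that weight can be partitioned into $m-1$ codes of distance $4$. This is one code fewer than the checksum uses. In Section \ref{s4}, we turn this saving into a constant factor. The obstacle is that a long word almost always contains blocks of an excluded weight, and we overcome it by letting all blocks share four check vectors for these rare cases. Section \ref{s5} gives the applications to asymmetric errors and to matroids.

\section{Known bounds on sizes of constant-weight codes with distance four}\label{s2}

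\subsection{Codes and colorings}

Two words are called {\em adjacent} if they have the same weight and are at distance $2$. A coloring of a set of words is {\em proper} if adjacent words get different colors. Let $\theta(n,w)$ be the least number of colors in a proper coloring of all words of length $n$ and weight $w$. This is the chromatic number of the Johnson graph. Each color class is an $(n,4,w)$ constant-weight code. We identify a word with its support when convenient.

\begin{theorem}\label{known}
We have $\theta(n,w)=\theta(n,n-w)$ and
\begin{align}
\theta(n,w)&\le n,\label{k1}\\
\theta(n,2)&\le n-1,\quad\mbox{if $n$ is even},\label{k2}\\
\theta(n,3)&\le n-1,\quad\mbox{if $6\mid n$ and $n\ge12$}.\label{k3}
\end{align}
\end{theorem}

For (\ref{k1}), color $x$ by the {\em checksum} $\sum_i ix_i$ modulo $n$. This coloring is proper, and it stays proper for any larger modulus \cite{gs}. Inequality (\ref{k2}) comes from a one-factorization of the complete graph. Inequality (\ref{k3}) follows from the theorem of Lu and Teirlinck \cite{lu,t}: if $v\equiv1,3\pmod6$ and $v>7$, then the triples of a $v$-set can be partitioned into $v-2$ Steiner triple systems. Take $v=n+1$ and delete a point.

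\subsection{The partitioning construction}

Fix a weight $w$ and split $2m$ coordinates into two halves of size $m$. Let $F_i$ be the set of words with $i$ ones in the first half and $w-i$ ones in the second half. Subsets of $F_i$ are doubly-constant-weight codes in the terminology of \cite{avz,kkt}. A word of $F_i$ is adjacent only to words of $F_{i-1}$, $F_i$, and $F_{i+1}$.

The next two lemmas are standard forms of the partitioning construction \cite{pe,bsss,eb}. Their proofs are short, so we include them.

\begin{lemma}\label{fiber}
The set $F_i$ has a proper coloring with $K=\max\{\theta(m,i),\theta(m,w-i)\}$ colors.
\end{lemma}

\begin{IEEEproof}
Color each half properly with elements of $\Z_K$ and add the two colors. Adjacent words of $F_i$ agree on one half and are adjacent on the other.
\end{IEEEproof}

\begin{lemma}\label{even}
If $\theta(m,i)\le m-1$ for all even $i$, then $\theta(2m,w)\le2m-1$ for all even $w$.
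\end{lemma}

\begin{IEEEproof}
By Lemma \ref{fiber}, one set of $m-1$ colors serves for all $F_i$ with $i$ even. By the same lemma and (\ref{k1}), a disjoint set of $m$ colors serves for all $F_i$ with $i$ odd.
\end{IEEEproof}

\section{Improved partitions into constant-weight codes}\label{s3}

We need the saving of Lemma \ref{even} for odd weights as well. The starting point is one small case. Partitions for small lengths have been studied by computer \cite{bsss,be}, and we make no claim of novelty for this case. The coloring below can be checked by hand.

\begin{lemma}\label{twelve}
$\theta(12,5)\le11$.
\end{lemma}

\begin{IEEEproof}
Index the coordinates by $\Z_{11}\cup\{\infty\}$ and take $\Z_{11}$ as the set of colors. Let $G$ be the group of the $55$ maps $x\mapsto ax+b$ with $a\in\{1,3,4,5,9\}$ and $b\in\Z_{11}$, all fixing $\infty$.

A set with three, four, or five finite points has exactly one translate whose finite points sum to $0$. Its orbit is therefore identified by comparing this translate with five multiples. In this way one checks that the sixteen sets below lie in different orbits.
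\[
\begin{array}{lc|lc}
S&c(S)&S&c(S)\\ \hline
\{1,3,4,5,9\}&0&\{2,6,7,8,10\}&0\\
\{0,1,2,9,10\}&1&\{0,1,3,8,10\}&6\\
\{0,1,2,3,5\}&9&\{0,6,8,9,10\}&8\\
\{1,2,4,7,8\}&2&\{3,4,7,9,10\}&1\\
\{1,2,5,6,8\}&4&\{3,5,6,9,10\}&3\\
\{0,1,2,8,\infty\}&7&\{0,3,9,10,\infty\}&9\\
\{1,2,9,10,\infty\}&5&\{1,3,8,10,\infty\}&4\\
\{1,2,3,5,\infty\}&3&\{6,8,9,10,\infty\}&3
\end{array}
\]
The two sets in the first row are fixed exactly by the maps $x\mapsto ax$, and these maps also fix the color $0$. The other sets have trivial stabilizers. Since $2\cdot11+14\cdot55=\binom{12}5$, the rule $c(aS+b)=a\,c(S)+b$ defines a color for every $5$-set.

The coloring is proper if the eight $5$-sets containing any given $4$-set have different colors. The $495$ sets of size $4$ form nine orbits of size $55$. For one set in each orbit, we list the eight colors in increasing order of the added point, with $\infty$ last.
\[
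\begin{array}{l|l}
\{0,1,2,8\}&1,\ 6,\ 3,\ 0,\ 9,\ 2,\ 10,\ 7\\
\{0,3,9,10\}&7,\ 8,\ 10,\ 6,\ 1,\ 3,\ 4,\ 9\\
\{1,2,9,10\}&1,\ 3,\ 6,\ 4,\ 9,\ 2,\ 7,\ 5\\
\{1,3,8,10\}&6,\ 0,\ 7,\ 10,\ 8,\ 3,\ 1,\ 4\\
\{1,2,3,5\}&9,\ 4,\ 0,\ 5,\ 6,\ 7,\ 8,\ 3\\
\{6,8,9,10\}&8,\ 4,\ 2,\ 5,\ 7,\ 10,\ 9,\ 3\\
\{0,1,10,\infty\}&4,\ 1,\ 10,\ 8,\ 0,\ 6,\ 5,\ 3\\
\{1,2,8,\infty\}&7,\ 2,\ 4,\ 5,\ 10,\ 0,\ 3,\ 1\\
\{3,9,10,\infty\}&9,\ 0,\ 4,\ 2,\ 7,\ 8,\ 5,\ 6
\end{array}
\]
For instance, $\{0,1,2,3,8\}=9\cdot\{1,2,4,7,8\}+5$ has color $9\cdot2+5=1$. No row repeats a color.
\end{IEEEproof}

We now double the length. In the rest of this section, $P$ and $Q$ are disjoint sets of $m-1$ colors each, and $*$ is one further color. The difficult weight is $w=m-1$, because then the neighboring sets $F_0$ and $F_1$ both need $m$ colors.

\begin{lemma}\label{corner}
Let $m\ge12$ be even, let $\theta(m,3)\le m-1$, and let $w=m-1$. Then $F_0\cup F_1\cup F_2$ has a proper coloring with the colors $P\cup Q\cup\{*\}$ in which no color of $Q$ occurs on $F_2$.
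\end{lemma}

\begin{IEEEproof}
Index each half by $Y=V\cup\{\infty\}$, where $|V|=m-1$. Write a word of $F_i$ as $(I,T)$, where $I$ is the set of ones of the first half and $T$ is the set of zeros of the second half. Thus $|I|=i$ and $|T|=i+1$. Two words of $F_i$ are adjacent when they agree in one component and differ by the exchange of one point in the other. Words $(I,T)\in F_i$ and $(I',T')\in F_{i+1}$ are adjacent when $I\subset I'$ and $T\subset T'$.

{\em Step $1$. Colorings of triples and pairs.} Let $g$ be a proper coloring of the triples of $Y$ with $m-1$ colors. Then $f(i,j)=g(\{\infty,i,j\})$ properly colors the pairs of $V$. As $|V|$ is odd, each color is used on at most $(m-2)/2$ pairs, and counting the pairs gives equality. So each color is absent at exactly one point of $V$, and exactly one color is absent at each point. Name each color after the point where it is absent, and put $f(\infty,j)=j$. Now $f$ properly colors the pairs of $Y$ with the elements of $V$.

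Fix distinct $o,k\in V$. Put $t=f(o,k)$, so that $t\notin\{o,k\}$, and put $T_0=\{\infty,o,k\}$. Let $\mathcal T$ be the set of triples $T$ with $|T\cap T_0|=2$ and $g(T)=o$. No such triple contains $\{\infty,o\}$, since the color $o$ is absent at $o$. Hence $\mathcal T$ consists of at most one triple of the form $\{\infty,k,l\}$ and at most one of the form $\{o,k,l\}$, with $l\in V\setminus\{o,k\}$.

Identify $V$ with $\Z_{m-1}$ so that $o=0$, $k=2$, $t\ne1$, and $l\ne-2$ for these at most two points $l$. This is possible because $|V|\ge7$. Define $h(\{\infty,j\})=j$ and $h(\{i,j\})=(i+j)/2$ for distinct $i,j\in V$, and then replace the value $0$ by $\infty$. This $h$ properly colors the pairs of $Y$ with the elements of $Y\setminus\{0\}$. For pairs contained in $V$, it satisfies
\begin{align}
&h(\{i,j\})\notin\{i,j\},\label{h1}\\
&h(\{0,j\})\ne\infty,\qquad h(\{0,k\})\ne t,\label{h2}\\
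&h(D)\notin\{0,\infty\}\quad\mbox{if } D\subset T\in\mathcal T.\label{h3}
\end{align}

{\em Step $2$. A Latin square.} There is a permutation $\pi$ of $V$ that interchanges $0$ and $t$ and satisfies
\begin{equation}\label{pi}
\pi(f(0,j))\notin\{f(0,j),\ j,\ h(\{0,j\})\}
\end{equation}
for all $j\in V\setminus\{0,k\}$. Indeed, $f(0,j)$ runs once through $V\setminus\{0,t\}$, and each of the three forbidden values is an injective function of $j$. The allowed assignments therefore form a bipartite graph with $m-3$ vertices on each side and minimum degree at least $m-6\ge(m-3)/2$. By Hall's theorem, this graph has a perfect matching.

Fix distinct $\alpha,\beta\in P$. Since $\pi$ has no fixed point, there is a Latin square $L:V\times V\to P$ with $L(j,j)=\alpha$ and $L(\pi(j),j)=\beta$ for all $j$. To obtain it, split the regular bipartite graph of the remaining cells into perfect matchings.

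{\em Step $3$. A first coloring.} Color $(I,T)\in F_2$ with $L(f(I),g(T))$. This is proper on $F_2$.

In $F_1$, call the words $(\{h(D)\},D)$ {\em marked}. No two of them are adjacent. Fix a bijection $\nu:Y\to\Z_m$ and identify $Q$ with the nonzero elements of $\Z_m$. Color an unmarked word $(\{y\},D)$ with $\nu(y)-\nu(h(D))$. Color the marked words as follows:
\[
\begin{array}{ll}
(\{j\},\{\infty,j\}),\ j\in V\setminus\{0\},&\mbox{with }\alpha,\\
(\{\infty\},\{\infty,0\})&\mbox{with }\beta,\\
(\{h(D)\},D),\ D\subset V,&\mbox{with }*.
\end{array}
\]

In $F_0$, color $(\emptyset,\{\infty\})$ with $*$ and $(\emptyset,\{0\})$ with $\alpha$. Give the other $m-2$ words different colors from $P\setminus\{\alpha\}$.

The coloring is proper on $F_0\cup F_1$. The only adjacent words of equal color are a marked word of color $\alpha$ or $\beta$ and a word of $F_2$. The words of $F_2$ involved are
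\[
a_{ij}=(\{i,j\},\{\infty,i,j\}),\qquad i\ne j\mbox{ in }V,
\]
which have color $\alpha$, and
\[
b_j=(\{\infty,\pi(f(0,j))\},\{\infty,0,j\}),\qquad j\in V\setminus\{0\},
\]
which have color $\beta$.

{\em Step $4$. Recoloring.} We have $b_k=(\{\infty,0\},T_0)$. It has no neighbor of color $\alpha$ in $F_1$. Its neighbors of color $\alpha$ in $F_2$ are $a_{0k}$,
\[
u=(\{\infty,t\},T_0),\quad\mbox{and}\quad u_T=(\{\infty,0\},T),\ T\in\mathcal T.
\]
Recolor $b_k$ with $\alpha$. Recolor $u$, all $u_T$, all $a_{ij}$, and all $b_j$ with $j\ne k$ with $*$. Now no adjacent words share a color other than $*$. Two cases remain.

{\em Case $1$. Two words of $F_2$ with color $*$.} Words that had the same color before are not adjacent. So it suffices to compare $b_j$, $j\ne k$, with the words that had color $\alpha$. The first component of $b_j$ contains $\infty$ and avoids $0$ and $t$, so it differs from all their first components. Among those words, only $a_{0j}$ has the same second component as $b_j$. By (\ref{pi}), the first components of $a_{0j}$ and $b_j$ are disjoint, so these two words are not adjacent.

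{\em Case $2$. A word $(I,T)\in F_2$ and a word of $F_1$, both with color $*$.} They are adjacent only if $h(D)\in I$ for some pair $D\subset T\cap V$. This is excluded by (\ref{h1}) for $a_{ij}$, by (\ref{h2}) and (\ref{pi}) for $b_j$, by (\ref{h2}) for $u$, and by (\ref{h3}) for $u_T$.
\end{IEEEproof}

\begin{theorem}\label{seed}
If $m=3\cdot2^j$ with $j\ge2$, then
\begin{equation}
\theta(m,w)\le m-1\quad\mbox{for all }w\notin\{1,m-1\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By (\ref{k2}) and complementation, $\theta(6,i)\le5$ for all even $i$. So Lemma \ref{even} covers the even weights for $m=12$. The weights $3$ and $9$ follow from (\ref{k3}), and the weights $5$ and $7$ from Lemma \ref{twelve}.

Assume the statement for $m$ and consider length $2m$. By Lemma \ref{even}, (\ref{k3}), and complementation, we may suppose that $w$ is odd and $5\le w\le m-1$. If neither $i$ nor $w-i$ belongs to $\{1,m-1\}$, use Lemma \ref{fiber} to color $F_i$ with $P$ for even $i$ and with $Q$ for odd $i$.

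{\em Case $1$.} $w\le m-3$. Only $F_1$ and $F_{w-1}$ are left. Color them with $Q\cup\{*\}$ and $P\cup\{*\}$, respectively. They may share $*$ because $w-1\ge4$.

{\em Case $2$.} $w=m-1$. Keep the colors of $F_3,\ldots,F_{m-4}$, and color $F_0\cup F_1\cup F_2$ by Lemma \ref{corner}. This is compatible with $F_3$, which uses only $Q$. Color $F_{m-1}\cup F_{m-2}\cup F_{m-3}$ by the same lemma, with the two halves interchanged and with $P$ and $Q$ interchanged. This is compatible with $F_{m-4}$, which uses only $P$.

In both cases, $2m-1$ colors suffice.
\end{IEEEproof}

\section{Improved lower bounds on $A(n,4,w)$}\label{s4}

Let $Z$ be a nonempty subset of $\F^m$. An {\em $(m,K,Z)$-coloring} is a proper coloring of $\F^m\setminus Z$ with the elements of $\Z_K$. For $0<q<1$, let $\Pr_q$ and $\mathrm E_q$ refer to a random word $x$ whose coordinates are independent and equal to $1$ with probability $q$. We measure the exceptional set $Z$ by
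\begin{equation}
\Phi_q(Z)=\mathrm E_q\,16^{-d(x,Z)},
\end{equation}
where $d(x,Z)$ is the distance from $x$ to the nearest word of $Z$. Clearly $\Pr_q(Z)\le\Phi_q(Z)$.

\begin{lemma}\label{start}
Let $m=3\cdot2^j$ with $j\ge2$, and let $0<p\le1/2$. There is an $(m,m-1,Z)$-coloring such that
\begin{equation}
\Phi_q(Z)\le2\,(1-15p/16)^m\quad\mbox{for }p\le q\le1-p.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Z$ consist of one word of weight $1$ and one of weight $m-1$. In each of these two weights, give the other $m-1$ words different colors. Use Theorem \ref{seed} for the remaining weights. For a fixed word $z$, each coordinate of $x$ differs from that of $z$ with probability at least $p$. Hence $\mathrm E_q\,16^{-d(x,z)}\le(1-15p/16)^m$.
\end{IEEEproof}

The next proposition is the main step. It starts from the product construction of Phelps \cite{ph}, in which the parities of the blocks are checked by an extended Hamming code and the colors of the blocks are added. That construction gives no guarantee once a single block lies in $Z$. We reserve four columns of the parity-check matrix and let all blocks use them near $Z$. A failure then requires two blocks to be near $Z$.

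\begin{proposition}\label{square}
Suppose there is an $(m,K,Z)$-coloring with $m\le2K$. Let $r\ge3$ and $R=2^r-4$. Then there is an $(Rm,2^rK,Z')$-coloring such that, for all $0<q<1$,
\begin{equation}\label{sq}
\Phi_q(Z')\le2^{2r+11}\,\Phi_q(Z)^2.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $c$ be the given coloring. Let $B$ consist of $Z$ and of all words at distance $1$ from an even-weight word of $Z$. Every word of $B$ is within distance $1$ of $Z$. Every even-weight word of $B$ lies in $Z$, and therefore
\begin{equation}\label{boundary}
u\in B,\ v\notin B,\ d(u,v)=1\ \Longrightarrow\ \wt(v)\mbox{ is even}.
\end{equation}

Let $U$ be the subspace of $\mathbb F_2^{r+1}$ supported on the first three coordinates. There are exactly $R$ odd-weight vectors outside $U$. Call them $h_1,\ldots,h_R$. In $U$, choose distinct nonzero even-weight vectors $\sigma_{0,0},\sigma_{0,1}$ and distinct odd-weight vectors $\sigma_{1,0},\sigma_{1,1}$.

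For $u\in\F^m$ and $1\le b\le R$, we define $s_b(u)\in\mathbb F_2^{r+1}$ and $c'(u)\in\Z_K$. If $u\notin B$, put
\[
s_b(u)=\wt(u)\,h_b,\qquad c'(u)=c(u).
\]
If $u\in B$, write the checksum of $u$, reduced to $\{0,\ldots,m-1\}$, as $eK+t$ with $e\in\{0,1\}$ and $0\le t<K$. Put
\[
s_b(u)=\sigma_{\wt(u)\bmod2,\;e},\qquad c'(u)=t.
\]
These maps have the following properties.
\begin{itemize}
\item {\em Fact $1$:} The weights of $s_b(u)$ and $u$ have the same parity.
\item {\em Fact $2$:} If $u$ and $v$ are adjacent, then $(s_b(u),c'(u))\ne(s_b(v),c'(v))$.
\item {\em Fact $3$:} If $d(u,v)=1$, then $s_b(u)+s_b(v)$ equals $h_b$ when $u,v\notin B$, and lies in $U$ otherwise.
\end{itemize}
Fact 1 is immediate, and Fact 3 follows from (\ref{boundary}). Fact 2 holds for two words outside $B$ because $c$ is proper, and for two words in $B$ because the checksum is proper. If $u\in B$ and $v\notin B$, it holds because $s_b(u)\in U\setminus\{0\}$ while $s_b(v)\in\{0,h_b\}$.

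Split $x\in\F^{Rm}$ into blocks $x^1,\ldots,x^R$ of length $m$ and give it the color
\begin{equation}\label{color}
\Big(\sum_{b=1}^Rs_b(x^b),\ \sum_{b=1}^Rc'(x^b)\Big).
\end{equation}
By Fact 1, at most $2^rK$ colors occur on the words of any one weight. Adjacent words have equal weights, so we may rename the colors by elements of $\Z_{2^rK}$ separately for each weight. Define
\[
\Delta(x)=\min_{a<b}\,\big(d(x^a,Z)+d(x^b,Z)\big)
\]
and let $Z'=\{x\mid\Delta(x)\le3\}$.

Suppose that adjacent words $x$ and $y$ have the same color (\ref{color}). By Fact 2, they cannot differ in only one block. So they differ in one coordinate of block $a$ and one coordinate of block $b$, where $a\ne b$, and
\[
s_a(x^a)+s_a(y^a)=s_b(x^b)+s_b(y^b).
\]
The vectors $h_a$ and $h_b$ are distinct and lie outside $U$. Hence Fact 3 shows that both $\{x^a,y^a\}$ and $\{x^b,y^b\}$ meet $B$. This gives $d(x^a,Z)+d(y^a,Z)\le1+2$, and likewise for $b$. Thus $\Delta(x)+\Delta(y)\le6$, so $x$ or $y$ lies in $Z'$. The coloring is therefore proper outside $Z'$.

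Changing one coordinate changes $\Delta$ by at most $1$. So $d(x,Z')\ge\Delta(x)-3$ and
\[
16^{-d(x,Z')}\le16^3\sum_{a<b}16^{-d(x^a,Z)}\,16^{-d(x^b,Z)}.
\]
The blocks are independent and $\binom R2\le2^{2r-1}$. Taking expectations gives (\ref{sq}).
\end{IEEEproof}

Repeating this step makes the exceptional set very small. One ordinary product then reaches every large length. Concatenation was used for a similar purpose by Kabatyanskii and Panchenko \cite{kp}, who showed that the Hamming bound for one error is asymptotically tight for all lengths.

\begin{proposition}\label{partition}
Fix $0<p\le1/2$, $m=3\cdot2^j$ with $j\ge2$, and an integer $r\ge4$ such that
\begin{equation}\label{cond}
(1-15p/16)^m\le2^{-2r-15}.
\end{equation}
Put
\begin{equation}\label{gamma}
\gamma=\frac m{m-1}\,(1-2^{3-r}).
\end{equation}
For all large $n$, there is a set $E\subset\F^n$ with the following properties.
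\begin{itemize}
\item[(a)] $\Pr_q(E)\le n^{-2}$ for all $p\le q\le1-p$.
\item[(b)] $\F^n\setminus E$ can be partitioned into at most $n/\gamma+n^{o(1)}$ classes, none of which contains two adjacent words or two words at distance $1$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Start with the $(m_0,K_0,Z_0)$-coloring of Lemma \ref{start}, where $m_0=m$ and $K_0=m-1$. Apply Proposition \ref{square} with the parameters $r,r+1,r+2,\ldots$ in turn. This gives $(m_i,K_i,Z_i)$-colorings with
\[
\frac{m_i}{K_i}=\frac m{m-1}\prod_{l=0}^{i-1}(1-2^{2-r-l}).
\]
This ratio is less than $2$, so every step is permitted. It is at least $\gamma$, since $\sum_{l\ge0}2^{2-r-l}=2^{3-r}$.

Let $p\le q\le1-p$ and put $\Psi_i=2^{2(r+i)+13}\,\Phi_q(Z_i)$. Lemma \ref{start} and (\ref{cond}) give $\Psi_0\le1/2$. By (\ref{sq}),
\[
\Psi_{i+1}\le2^{2(r+i)+15}\cdot2^{2(r+i)+11}\,\Phi_q(Z_i)^2=\Psi_i^2.
\]
Hence $\Pr_q(Z_i)\le\Psi_i\le2^{-2^i}$.

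Given $n$, take the least $i$ with $2^i\ge3\log_2n$. Then $\Pr_q(Z_i)\le n^{-3}$. Also $i=O(\log\log n)$, so
\[
K_i=(m-1)\,2^{ri+i(i-1)/2}=n^{o(1)}.
\]
Let $N=\lfloor n/m_i\rfloor$. Split $x\in\F^n$ into blocks $x^1,\ldots,x^N$ of length $m_i$ and two further blocks $x^{N+1},x^{N+2}$, possibly empty, of length at most $K_i$. This can be done because $m_i\le2K_i$. Let $E$ be the set of words with $x^b\in Z_i$ for some $b\le N$. Then $\Pr_q(E)\le Nn^{-3}$, which proves (a).

For $b\le N$, let $c_b$ be the $(m_i,K_i,Z_i)$-coloring. For the last two blocks, let $c_b$ be the checksum modulo $K_i$. Classify the words $x\notin E$ by the pair
\[
\Big(\sum_{b=1}^{N+2}b\,\wt(x^b),\ \sum_{b=1}^{N+2}c_b(x^b)\Big)\in\Z_{N+3}\times\Z_{K_i}.
\]
The first entry changes when a single coordinate is changed, and also when a one is moved to another block. The second entry changes when a one is moved within a block and both words are outside $E$. The number of classes is at most $(N+3)K_i\le n/\gamma+3K_i$. This proves (b).
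\end{IEEEproof}

\begin{example}\label{ex}{\rm
Take $p=0.48$, $m=48$, and $r=13$. Then $1-15p/16=0.55$. Since $0.55^7<2^{-6}$, we have $0.55^{48}<2^{-288/7}<2^{-41}$, so (\ref{cond}) holds. Here
\[
\gamma=\frac{48}{47}\cdot\frac{1023}{1024}>1.0202.
\]
}
\end{example}

\begin{theorem}\label{main}
There is an absolute constant $c_0>0$ with the following property. For each $0<p\le1/2$, there are $n_0(p)$ and $C(p)\ge1+c_0\,p/\log(1/p)$ such that
\begin{equation}
A(n,4,w)\ge\frac{C(p)}n\binom nw
\end{equation}
whenever $n\ge n_0(p)$ and $pn\le w\le(1-p)n$. In particular, one may take
\[
\begin{array}{lcl}
C(0.48)&=&1.02,\\
C(0.30)&=&1.01,\\
C(0.17)&=&1.005.
\end{array}
\]
\end{theorem}

\begin{IEEEproof}
Let $m$ and $r$ be as in Proposition \ref{partition}, and put $q=w/n$. Under $\Pr_q$, the most likely weight is $w$, so this weight has probability at least $1/(n+1)$. All words of weight $w$ are equally likely. By (a), the set $E$ contains at most a fraction $(n+1)/n^2$ of them. By (b), the others are partitioned into at most $n/\gamma+n^{o(1)}$ constant-weight codes of distance at least $4$. The largest of these gives
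\[
A(n,4,w)\ge\frac{\gamma-o(1)}n\binom nw,
\]
uniformly in $w$. So any $C(p)<\gamma$ may be used.

For general $p$, take $m=3\cdot2^j$ and $r=j+6$. Then
\[
\gamma=\frac{m-3/8}{m-1}>1+\frac1{2m}.
\]
Condition (\ref{cond}) holds if $e^{-15pm/16}\le2^{-27}m^{-2}$. This is satisfied by some $m$ of the required form with $m=O(p^{-1}\log(1/p))$, which proves the first assertion.

For the three numerical values, take $(m,r)=(48,13)$, $(96,14)$, and $(192,16)$. The left-hand sides of (\ref{cond}) are less than $2^{-41}$, $2^{-45}$, and $2^{-48}$, respectively, so (\ref{cond}) holds in each case. The corresponding values of $\gamma$ exceed $1.0202$, $1.01003$, and $1.0051$.
\end{IEEEproof}

\begin{remark}{\rm
By the upper bound in (\ref{gap}), no value $C(p)>1/(1-p)$ is possible. Thus the gain $C(p)-1$ is of the best possible order, up to the factor $\log(1/p)$. The value of $n_0(p)$ given by the proof is very large, and the theorem does not change the existing tables.}
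\end{remark}

\section{Applying to asymmetric codes and matroids}\label{s5}

An {\em asymmetric error} turns a one into a zero. A code in $\F^n$ corrects one such error exactly when it contains no two words at distance $1$ and no two adjacent words. Let $A_{\mathrm{as}}(n)$ be the maximum size of such a code. The codes of Varshamov and Tenengolts \cite{vt} give $A_{\mathrm{as}}(n)\ge2^n/(n+1)$. These codes and their generalizations by Constantin and Rao \cite{cr} have size $(1+o(1))2^n/n$, while Varshamov's upper bound is $(2+o(1))2^n/n$ (see \cite{kl2}). The next theorem shows that they are not asymptotically optimal for this channel.

\begin{theorem}
For all sufficiently large $n$,
\begin{equation}
A_{\mathrm{as}}(n)\ge1.02\cdot\frac{2^n}n .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Apply Proposition \ref{partition} with the parameters of Example \ref{ex}. Property (a) with $q=1/2$ gives $|E|\le2^n/n^2$. Every class in (b) corrects one asymmetric error, and the largest class has at least $(\gamma-o(1))2^n/n$ words.
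\end{IEEEproof}

Let $M_n$ be the number of matroids on the set $\{1,\ldots,n\}$. The earlier bounds are
\[
\frac1n\binom n{\lfloor n/2\rfloor}\le\log_2M_n\le\frac{2+o(1)}n\binom n{\lfloor n/2\rfloor}.
\]
The lower bound combines Knuth's argument \cite{kn} with (\ref{gap}), as observed in \cite{mw}. The upper bound is from \cite{bpp}.

\begin{theorem}
For all sufficiently large $n$,
\begin{equation}
\log_2M_n\ge\frac{1.02}n\binom n{\lfloor n/2\rfloor}.
\end{equation}
The same bound holds if only sparse paving matroids of rank $\lfloor n/2\rfloor$ are counted.
\end{theorem}

\begin{IEEEproof}
We follow Knuth's argument. Let $w=\lfloor n/2\rfloor$. For any $(n,4,w)$ constant-weight code, the $w$-sets that are not codewords are the bases of a sparse paving matroid of rank $w$ (see \cite{bpp}). Different codes give different matroids. Every subset of a code is a code, so there are at least $2^{A(n,4,w)}$ such matroids. Now apply Theorem \ref{main} with $p=0.48$.
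\end{IEEEproof}

\end{document}
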